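# Progressive Identification of Wrong Labels: A Lower Bound for Partial-Label Learning with Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

*Partial-label learning* (PLL) trains a classifier from candidate sets that contain the true label. Lv et al. (2020) showed that the minimal loss over the candidates is classifier-consistent for deterministic labels with ambiguity degree below one, and proposed PRODEN to minimize it approximately with any model. We show that this guarantee does not extend to PRODEN with the cross-entropy loss, even when the features are learned. For every even $c\ge6$, we construct a linearly separable distribution with margin of order $\delta$, $c$ equally likely classes, and ambiguity degree $2.2/c$. We consider networks with a linear output layer initialized near zero. Their features must initially distinguish the two clusters of the data, and their size and input sensitivity may grow with degree $p$ in the parameters. For every such network and small $\delta$, the population gradient flow of PRODEN misclassifies *every* input from a constant time until time $\exp(\delta^{-1/(6p+8)})$. For bounded initial parameters, any weight decay between the reciprocal of this time and $\delta$ makes the failure permanent. For smooth networks, permanent failure extends to the mini-batch algorithm with enough samples and small square-summable steps. On linear models and sufficiently wide two-layer ReLU networks, the same flow without identification reaches zero error in time $O(\delta^{-2})$.

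## 1. Introduction

Annotators can often narrow the label of an instance down to a few candidates more cheaply than they can name it. *Partial-label learning* (PLL) asks for an ordinary classifier from such data (Cour et al., 2011). A standard strategy, going back to Jin and Ghahramani (2003), lets the model decide which candidate to believe.

Lv et al. (2020) developed this strategy for deep learning in two steps. They first showed that the *minimal loss* over the candidate set identifies the correct classifier when labels are deterministic and no wrong label is always a candidate. They then observed that a hard minimum can lock onto an early mistake, and replaced it by weights proportional to the predicted probabilities. The resulting algorithm, PRODEN, runs with any model. Their theorems concern the minimal loss. Their case for the algorithm rests on experiments and on the tendency of networks to learn frequent patterns first.

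Can the consistency theorem be extended to the algorithm, perhaps by choosing a suitable architecture? A counterexample for a linear model would not settle this, since a deep network can change its features. We give one family of distributions on which PRODEN fails for a broad class of networks with all layers trained. Every label is equally often true and equally often a candidate, so the failure does not come from rare classes or popular labels. It arises when the network learns a coarse pattern in the data before a fine one.

We prove three results, all for the cross-entropy loss and a small initial output layer.

- **A lower bound across architectures.** For every network satisfying Assumption 1, the population flow of PRODEN has error one for a time that is stretched-exponential in the inverse margin. With bounded initial parameters, a stretched-exponentially small weight decay keeps the error at one forever (Theorem 1).
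- **Failure of the algorithm itself.** For smooth networks with weight decay, permanent failure survives finite samples, mini-batches, momentum and stored label weights. The required sample size and step-size bounds are polynomial in the weight decay (Theorem 2).
- **A separation on the same network.** If the features keep the inputs linearly independent at the scale of the margin, freezing the label weights gives zero error in polynomial time (Theorem 3).

## 2. Background

This section fixes notation, recalls PRODEN, and reviews the closest results.

### 2.1 Partial-Label Learning

An example is a pair $(X,S)$, where the candidate set $S\subset[c]$ contains the hidden label $Y$. In the *deterministic* case, $Y$ is a function of $X$. The *ambiguity degree* $\gamma$ is the supremum, over instances and wrong labels, of the probability that the wrong label is a candidate. The condition $\gamma<1$ makes empirical risk minimization succeed for realizable classes of finite Natarajan dimension (Liu and Dietterich, 2014).

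We use models of the form
$$g(x;\theta)=\operatorname{softmax}(z(x)),\qquad z(x)=Wh(x;\omega),\qquad\theta=(W,\omega).$$
The last coordinate of $h$ equals $1$, so $W$ includes the output biases. The model predicts $\arg\max_jg_j(x)$, and its *error* is the probability that this differs from $Y$. Norms are Euclidean or Frobenius unless stated otherwise.

### 2.2 Progressive Identification

Write $g(S)=\sum_{j\in S}g_j$. PRODEN takes gradient steps on $-\sum_jw_j\log g_j$, treating as constants the label weights
$$w_j=\mathbb I(j\in S)\,g_j/g(S).\tag{1}$$
The gradient in the logits is $g-w$, which is also the gradient of $-\log g(S)$. This is the usual identity behind the EM algorithm. The loss $-\log g(S)$ was studied directly by Feng et al. (2020) and Seo and Huh (2021). With weight decay $\lambda\ge0$, which Lv et al. also use in their experiments, the population objective is
$$J(\theta)=L(\theta)+\tfrac\lambda2\|\theta\|^2,\qquad L(\theta)=-\mathbb E\log\sum_{j\in S}g_j(X;\theta).$$

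A *PRODEN flow* is a locally absolutely continuous curve $\theta(t)$, $t\ge0$, satisfying almost everywhere
$$\dot W=-\nabla_WJ,\qquad\tfrac{d}{dt}J(\theta(t))=-\|\dot\theta\|^2.\tag{2}$$
For smooth networks, the gradient flow satisfies (2). For ReLU networks on finitely many inputs, so does every solution of $\dot\theta\in-\partial J(\theta)$, where $\partial$ is the Clarke subdifferential. The first identity holds because $\nabla_WJ$ is continuous. The second follows from the chain rule of Davis et al. (2020): if $J$ is locally Lipschitz and definable in an o-minimal structure, then along any absolutely continuous curve, for almost every $t$, $\frac d{dt}J=\langle v,\dot\theta\rangle$ for all $v\in\partial J$.

### 2.3 Lower Bounds and Slow Dynamics

The closest work in PLL is that of Zombori et al. (2023). They proved that, in the absence of other supervision, descent on $-\log g(S)$ in a simple softmax model concentrates on the candidate favored by the initialization. They also tested frequent distractor labels experimentally. Our failure occurs even from exactly uniform predictions, with supervision that determines every label.

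Diakonikolas et al. (2025, Theorem E.2) proved a statistical query lower bound of order $d^{\Omega(c)}$ for learning linear classifiers from partial labels in dimension $d$. That bound concerns all statistical query algorithms and is polynomial for fixed $c$. Ours concerns one method on an easy problem with $c$ and $d$ fixed.

Softmax saturation also makes tabular policy gradient exponentially slow (Li et al., 2021). The preprint *Solvable Yet Lost* shows that learning from binary rewards can lose solvable prompts, and does not quantify the effect of training the representation. We know of no earlier training-time lower bound in PLL that allows general learned features.

Our proof borrows three ideas. Bounding path length through a gradient inequality is due to Łojasiewicz (1963). Obtaining such an inequality by rescaling the weights follows Lyu and Li (2020), although we need homogeneity only in the output layer. Deducing slow motion from a shortage of energy follows Bronsard and Kohn (1990).

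## 3. Learning Wrong Labels from Partial Labels

In this section, we construct the distribution and state the lower bound.

### 3.1 A Balanced Distribution

Let $c=2m$ with $m\ge3$. Split the labels into two *groups*, $G_+=\{1,\dots,m\}$ and $G_-=\{m+1,\dots,c\}$. Let $e_0,\dots,e_c$ be orthonormal vectors and let $0<\delta<1$. Draw $Y$ uniformly from $[c]$ and set $X=x_Y$, where
$$x_y=\pm e_0+\delta e_y\qquad(y\in G_\pm).$$
The candidate set is $S=\{Y\}\cup A$. The set $A$ has size $2$ with probability $\xi=1/10$ and size $1$ otherwise. Given its size, it is a uniformly random subset of the group that does not contain $Y$.

The labels are deterministic, and the scores $\langle e_j,x\rangle$ separate them with gap $\delta$. The ambiguity degree is $2.2/c$. Each label is a candidate with the same overall probability $2.1/c$.

A model that sees only the two clusters finds each label of the correct group in $S$ with frequency $1/m$. It finds each label of the wrong group with frequency $1.1/m$. We show that identification amplifies this small difference until almost no gradient remains.

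Write $h_y(\omega)=h(x_y;\omega)$, and let $\theta_0=(W_0,\omega_0)$ be the initialization.

**Assumption 1.** The maps $h_y$ are locally Lipschitz. There are constants $K\ge1$ and $p\ge0$ such that, for all $\omega$, with $\rho=\|\omega-\omega_0\|$:

1. $\|h_y\|\le K(1+\rho)^p$ for all $y$.
2. $\|h_y-h_{y'}\|\le\delta K(1+\rho)^p$ for $y,y'$ in the same group.
3. $\|h_y-h_{y'}\|\ge1/K$ for $y,y'$ in different groups, whenever $\rho\le1/K$.

The linear model satisfies this with $p=0$. Now take a fixed feed-forward network with $p$ hidden dense or convolutional layers and Lipschitz activations, possibly with pooling and skip connections. Each layer multiplies the size and Lipschitz bounds by $O(1+\rho)$, so the first two conditions hold with $K$ independent of $\delta$. If $h(e_0;\omega_0)\ne h(-e_0;\omega_0)$, continuity gives the third for large $K$ and small $\delta$.

### 3.2 Training-Time Lower Bound

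We begin with two lemmas about the loss. Let $z^y=z(x_y)$, and define
$$\Omega=\max_{y,y'\text{ in one group}}\|z^y-z^{y'}\|,\qquad L^\circ=\log m-\xi\log2,\qquad\mathcal E=L-L^\circ.$$
Here $L^\circ$ is the loss of predicting the uniform distribution on the wrong group. Let $\sigma_y$ be the probability that $g(x_y)$ assigns to the group of $y$. The first lemma says that $L^\circ$ cannot be beaten until the model resolves the inputs within a cluster.

**Lemma 1.** *If $\Omega\le1/80$, then $\mathcal E\ge\frac1{40c}\sum_y\sigma_y>0$. If in addition $\mathcal E\le1/(40c^2)$, the error is $1$.*

Let $\Pi$ be the orthogonal projection of $\mathbb R^c$ onto the vectors that sum to zero on each group. For a matrix $U$ of the same shape as $W$, define the *wrong margin* $v_y(U)$ as the mean of $Uh_y$ over the wrong group minus its mean over the group of $y$. Put
$$v_y=v_y(W),\qquad s_y=e^{-v_y},\qquad\phi(s)=\xi\log\frac{2+2s}{2+s},$$
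$$\Phi=\frac1c\sum_y\phi(s_y),\qquad\Psi=\langle\nabla_WL,\Pi W\rangle,\qquad\Gamma=\|\nabla_WL\|.$$

**Lemma 2.** *There are $\zeta\in(0,1]$ and $C$, depending only on $c$, such that the following hold whenever $s_y\le9$ and $\|\Pi z^y\|\le\zeta$ for all $y$.*

*(a) $\Psi\ge-C\Omega\Phi$.*

*(b) $(1-C\Omega)\Phi\le\mathcal E\le(1+C\Omega)\Phi+C|\Psi|$.*

*(c) If $\Pi U=0$ and $v_y(U)\ge\nu>0$ for all $y$, then*
$$\Phi\le\tfrac{10}9\big(1+\max_ys_y\big)\frac{\|U\|}{\nu}\,\Gamma.$$

Part (a) keeps the output rows within a group close to each other. Parts (b) and (c) bound the gradient from below using the output layer alone. Together with Lemma 1, they give the main result. Let
$$T_\delta=\exp\big(\delta^{-1/(6p+8)}\big).$$

**Theorem 1.** *There are $\delta_0,t_0>0$, depending only on $c,K,p$, with the following property. Let $\delta\le\delta_0$, let Assumption 1 hold, and let $\|W_0\|\le\sqrt\delta$ and $0\le\lambda\le\delta$. If $\lambda>0$, assume also $\|\omega_0\|\le K$. Then every PRODEN flow from $\theta_0$ has error $1$ at all times $t\in[t_0,T_\delta]$. If $\lambda\ge1/T_\delta$, it has error $1$ at all times $t\ge t_0$.*

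The constants have no further dependence on the width or the architecture. The proof, given in Appendix C, shows that the excess objective becomes stretched-exponentially small, or reaches the scale of the weight decay, before the parameters travel far. This excess is all the energy available to the hidden layers until they resolve a cluster. We therefore never need to know the direction in which the features move.

## 4. The Mini-Batch Algorithm

The algorithm of Lv et al. differs from the flow because it uses a finite sample, mini-batches, momentum and label weights stored from an earlier step. We analyze it in the following form, with heavy-ball momentum $\beta\in[0,0.9]$.

> **Algorithm 1: PRODEN on $n$ i.i.d. examples**
>
> Give each example uniform weights on its candidate set, and set $\theta_{-1}=\theta_0$.
>
> In epoch $k=1,2,\dots$, split the sample in any way into $B$ equal mini-batches. For each mini-batch, at the current iterate $\theta_i$:
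>
> 1. Let $d_i$ be the mean gradient of the weighted cross-entropy with the stored weights, plus $\lambda\theta_i$.
> 2. Recompute the weights of these examples by (1).
> 3. Set $\theta_{i+1}=\theta_i-\eta_kd_i+\beta(\theta_i-\theta_{i-1})$.

Let $\Delta_k=B\eta_k/(1-\beta)>0$ be the effective step of epoch $k$.

**Theorem 2.** *There are $\delta_0,t_0>0$, depending only on $c,K,p$, with the following property. Let $\delta\le\delta_0$ and let Assumption 1 hold. Assume that each $h_y$ is $C^2$, with first and second derivatives of operator norm at most $K(1+\rho)^p$. Suppose that*
$$1/T_\delta\le\lambda\le\delta,\quad\|\omega_0\|\le K,\quad\|W_0\|\le\lambda^5,\quad\sum_k\Delta_k=\infty,\quad\sum_k\Delta_k^2\le\lambda^{14}.$$
*Then, with probability at least $1-c^3\exp(-2n\lambda^{10})$, every iterate of every epoch $k$ with $\sum_{j<k}\Delta_j\ge t_0$ has error $1$.*

The derivative bounds hold for fixed tanh or softplus networks after enlarging $K$ and $p$. For $\lambda=\delta^3$, the requirements on the sample size, initialization and steps are all polynomial in $\delta$ or $1/\delta$. As $n\to\infty$, the probability of permanent and total failure tends to one. The proof is in Appendix D.

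## 5. Comparison with Baselines

Lv et al. compare PRODEN with *PRODEN-naive*, which keeps the weights uniform on $S$, and *PN-oracle*, which uses the true labels. Define their flows by (2), using the corresponding cross-entropy in place of $L$.

**Theorem 3.** *There is $C_1$, depending only on $c$, with the following property. Assume the hypotheses of Theorem 1, with $\delta_0$ decreased if necessary, and let $\lambda\le\delta^3$. Suppose that*
$$\Big\|\sum_yu_yh_y(\omega)\Big\|\ge\frac\delta4\|u\|\quad\text{for all }u\in\mathbb R^c\text{ and }\|\omega-\omega_0\|\le C_1/\delta.\tag{3}$$
*Then the flows of PRODEN-naive and PN-oracle have error $0$ at all times $t\ge C_1\delta^{-2}$.*

The proof is a standard lazy-training argument (cf. Chizat et al., 2019). Appendix E gives it and verifies the following examples.

**Networks with an input skip connection.** If $x$ is among the features, (3) always holds. This includes the linear model. With $\lambda=\delta^3$, PRODEN-naive is correct after time $O(\delta^{-2})$, while PRODEN is wrong on every input forever after $t_0$. For small $\delta$, every global minimizer of PRODEN's own objective $J$ has error $0$. The failure is therefore one of optimization.

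**Wide ReLU networks.** Let $h(x;V)=(D^{-1/2}\operatorname{relu}(Vx),1)$, with standard Gaussian initial $V$, width $D\ge C\delta^{-4}$ for a large constant $C$, and $\lambda=0$. With probability at least $0.99$, both (3) and Assumption 1 hold, with $p=1$ and $K$ depending only on $c$. On the same network, PRODEN-naive succeeds in time $O(\delta^{-2})$, while PRODEN still has error $1$ at time $\exp(\delta^{-1/14})$.

## 6. Conclusion

Deterministic labels and small ambiguity make the minimal-loss estimator consistent, but they do not give a comparable guarantee for progressive identification. Adding balanced classes, linear separability and learned features satisfying Assumption 1 does not repair this. A positive theorem for PRODEN needs a further assumption on the data, or a change in the training procedure.

Our flipping process is class-conditional, but it is neither the binomial nor the pair process used by Lv et al. We do not cover other losses, adaptive optimizers or whitening of the inputs. We have not optimized the exponents or the constants, and we claim no matching upper bound on the length of the plateau.

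# Supplementary Material

Throughout, $\ell_y(z)=\mathbb E[-\log g(S)\mid Y=y]$ with $g=\operatorname{softmax}(z)$, so that $L=\frac1c\sum_y\ell_y(z^y)$. The letter $C$ denotes positive constants that may change from line to line. They depend only on $c$ in Appendix B, and only on $c,K,p$ afterwards. Terms $o(1)$ vanish as $\delta\to0$, uniformly over everything except $c,K,p$.

## A. Proof of Lemma 1

Write $g^y=g(x_y)$. Given $|A|$, the mean of $g^y(A)$ is $|A|(1-\sigma_y)/m$. Also $L^\circ=-\mathbb E\log(|A|/m)$ and $\mathbb E[1/|A|]=1-\xi/2$. Jensen's inequality and $\log(1+u)\le u$ give
$$\ell_y(z^y)-L^\circ\ge-\mathbb E\log\Big(1-\sigma_y+\frac{m\,g^y_y}{|A|}\Big)\ge\sigma_y-\Big(1-\frac\xi2\Big)m\,g^y_y.$$

For $y,y'$ in one group $G$, we have $g^y_y\le e^{2\Omega}g^{y'}_y$. Summing over both indices gives
$$m\sum_{y\in G}g^y_y\le e^{2\Omega}\sum_{y'\in G}\sigma_{y'}.$$
Since $\Omega\le\xi/8$,
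$$(1-\xi/2)e^{2\Omega}\le\frac{1-\xi/2}{1-\xi/4}\le1-\xi/4.$$
Hence $\mathcal E\ge\frac\xi{4c}\sum_y\sigma_y$, which is the first claim.

If $\mathcal E\le1/(40c^2)$, then $g^y_y<\sigma_y\le1/c$ for every $y$. The largest coordinate of $g^y$ is at least $1/c$, so every input is misclassified. ∎

## B. Proof of Lemma 2

Fix a group $G$. For a logit vector $z$, let $a$ and $b$ be the restrictions of $\Pi z$ to $G$ and to the other group. Both range over zero-sum subspaces, and we take their gradients within these subspaces. Let $s=e^{-v}$, where $v$ is the mean of $z$ outside $G$ minus its mean on $G$. For $y\in G$,
$$\ell_y=\log\Big(s\sum_je^{a_j}+\sum_je^{b_j}\Big)-\mathbb E\log\Big(se^{a_y}+\sum_{j\in A}e^{b_j}\Big).$$
This is smooth in $(s,a,b)$, including at $s=0$, and $\ell_y(s,0,0)=L^\circ+\phi(s)$. Define
$$F=\frac1m\sum_{y\in G}\ell_y-L^\circ.$$

**Curvature within the groups.** The second derivative of log-sum-exp in a direction is the variance of that direction under the softmax. We evaluate at $a=b=0$. In the $a$ directions, bound the variance in the subtracted term by the second moment to get
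$$\nabla_a^2F\succeq\frac1m\Big(\frac s{1+s}-\mathbb E\frac s{s+|A|}\Big)I=\frac{\xi s}{m(1+s)(2+s)}I.$$
In the $b$ directions, use the exact variance when $|A|=1$ and the second moment when $|A|=2$:
$$\nabla_b^2F\succeq\frac1m\Big(\frac1{1+s}-\frac{(1-\xi)s}{(1+s)^2}-\frac{2\xi}{2+s}\Big)I=\frac1{m(1+s)}\Big(\frac{1-\xi}{1+s}-\frac{\xi s}{2+s}\Big)I.$$
For $s\le9$, the last bracket is at least $9/100-9/110>0$.

The function $F(0,a,b)$ does not depend on $a$, so $\nabla_a^2F$ is $s$ times a smooth matrix. Also, $\phi'(s)=\xi/((1+s)(2+s))$ is positive. By compactness, we can choose $\zeta\in(0,1]$ such that, for $0\le s\le9$ and $\|a\|^2+\|b\|^2\le\zeta^2$,
$$\frac sCI\preceq\nabla_a^2F\preceq CsI,\qquad\frac1CI\preceq\nabla_b^2F\preceq CI,\qquad\partial_s\ell_y\ge\frac9{10}\phi'(s).\tag{4}$$

The function $F$ is invariant under separate permutations of $a$ and of $b$. Therefore $\nabla_aF=0$ whenever $a=0$, and $\nabla_bF=0$ whenever $b=0$. Put
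$$P=\langle\nabla_aF,a\rangle+\langle\nabla_bF,b\rangle.$$
Integrating (4) in $a$ and in $b$ shows that both $F-\phi(s)$ and $P$ lie between positive constant multiples of $s\|a\|^2+\|b\|^2$. Thus
$$0\le F-\phi(s)\le CP.\tag{5}$$

**The class-specific remainder.** Let $\psi_y=\ell_y-L^\circ-F$ and $\chi_y=\langle\nabla_z\psi_y,\Pi z\rangle$. Both vanish at $s=0$, so each is $s$ times a smooth function. Since $\partial_v=-s\partial_s$, their gradients in $z$ have norm at most $Cs$. At any common value of $z$, each family sums to zero over $y\in G$.

The region $\{s\le9,\ \|\Pi z\|\le\zeta\}$ is convex in $z$, and $s$ is monotone along segments. Compare each $z^y$ with one fixed $z^{y'}$ of its group. Using $\phi(s)\ge s/C$ on $[0,9]$, we obtain
$$\Big|\sum_{y\in G}\psi_y(z^y)\Big|+\Big|\sum_{y\in G}\chi_y(z^y)\Big|\le C\Omega\max_ys_y\le C\Omega\Phi.$$
Summing over both groups, with $F$ and $P$ defined for the group of $y$, gives
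$$\mathcal E=\frac1c\sum_yF(z^y)+O(\Omega\Phi),\qquad\Psi=\frac1c\sum_yP(z^y)+O(\Omega\Phi).$$
Together with (5), this proves (a) and (b).

**Increasing the wrong margins.** If $\Pi U=0$, moving $W$ in direction $U$ leaves every $\Pi z^y$ fixed and changes $s_y$ at rate $-s_yv_y(U)$. By (4),
$$\|U\|\Gamma\ge-\langle\nabla_WL,U\rangle\ge\frac{9\nu}{10c}\sum_ys_y\phi'(s_y).$$
Finally, $\phi(s)\le\xi s/(2+s)=(1+s)\,s\phi'(s)$. This proves (c). ∎

## C. Proof of Theorem 1

We prove a version that allows small perturbations, for use in Appendix D. Set
$$r=\delta^{-1/(3p+4)},\qquad\mathcal B=\{\theta:\|\theta-\theta_0\|\le r^2\},$$
so that $T_\delta=e^{\sqrt r}$. Within distance $1$ of $\mathcal B$, Assumption 1 gives $\Omega\le C\delta r^{2p+2}=o(1)$. Lemma 1 therefore applies throughout this region.

**Proposition 1.** *Let the network, $\theta_0$, $\delta$ and $\lambda$ be as in Theorem 1. Let $\theta(t)$, $t\ge0$, be a locally absolutely continuous curve from $\theta_0$. Suppose that, until the curve first leaves $\mathcal B$, a locally absolutely continuous function $H$ satisfies*
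$$\dot H\le-0.9\|\dot\theta\|^2,\qquad0\le H-(J-L^\circ)\le\lambda\delta,\qquad\|\dot W+\nabla_WJ\|\le\lambda\delta\tag{6}$$
*almost everywhere. Then the curve stays in $\mathcal B$ until time $T_\delta$, and forever if $\lambda\ge1/T_\delta$. Moreover, $\mathcal E\le1/(80c^2)$ from time $t_0$ until it first leaves $\mathcal B$.*

Theorem 1 follows by taking $H=J-L^\circ$ and applying Lemma 1.

*Proof.* Until the curve leaves $\mathcal B$, we have
$$H\ge\mathcal E+\tfrac\lambda2\|\theta\|^2,\qquad\mathcal E>0.\tag{7}$$
Define
$$\Lambda(t)=1+\int_0^t\|\dot\theta\|,\qquad M(t)=\log\frac1{H(t)}.$$
Then $\|W\|\le\Lambda$ and $1+\rho\le\Lambda$, and $M$ is nondecreasing. The initial logits are $o(1)$, so $H(0)=\phi(1)+o(1)$ and $M(0)>0$.

Let $\tau\in(0,\infty]$ be the first time at which one of the following occurs:
$$\Lambda=r,\qquad H\le\lambda r^3,\qquad\max_ys_y=9,\qquad\|\Pi W\|=\frac\zeta{Kr^p}.\tag{8}$$
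Before $\tau$, the curve is in $\mathcal B$, Lemma 2 applies, and $\Omega\le K\delta r^{p+1}=Kr^{-2p-3}$. Steps 1 to 5 concern times $t<\tau$.

**Step 1: A gradient bound controls the path length.** Since $H>\lambda r^3$, we have $\lambda\Lambda^2\le H/r$ and $\lambda\delta\le\delta H/r^3$. Also $\lambda\|\theta\|^2\le C\lambda\Lambda^2$. Hence (6) gives
$$\mathcal E=(1-o(1))H,\qquad\Gamma\le\dot\Lambda+o(1)H/\Lambda.$$
Moreover, $|\Psi|\le\|\Pi W\|\Gamma\le\Gamma$. Lemma 2(b) now gives
$$\Phi\le(1+o(1))H,\qquad H\le(1+o(1))\Phi+C\Gamma.\tag{9}$$

Suppose that $\Phi\le\kappa\Gamma$ at a given time, for some $0<\kappa\le C\Lambda$. Substitute into (9) and absorb the $o(1)H$ term. Then use $\dot M\ge0.9\dot\Lambda^2/H$. This yields
$$H\le1.08(\kappa+C)\dot\Lambda,\qquad\dot\Lambda\le1.2(\kappa+C)\dot M.\tag{10}$$
The next three steps obtain $\kappa$ from Lemma 2(c).

**Step 2: The loss drops by a constant.** Suppose that $\Lambda\le1+1/K$. Then $\|h_1-h_c\|\ge1/K$, the features are bounded by $C$, and features in one group differ by $o(1)$.

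Let $f(h)$ be the signed distance to the hyperplane that bisects $h_1$ and $h_c$, positive at $h_1$. Because the last feature is $1$, the function $f$ is given by a coefficient vector of norm at most $C$. Let the rows of $U$ in $G_-$ equal this vector, and let the other rows be zero. Then $\Pi U=0$, $\|U\|\le C$, and $v_y(U)\ge1/(3K)$ for all $y$. So (10) holds with $\kappa=C$.

By the time $\Lambda$ reaches $1+1/K$, the quantity $M$ has therefore increased by at least $1/C$. From then on, (9) gives
$$\Phi\le\phi(1)-1/C.\tag{11}$$

**Step 3: The clusters remain separated.** Suppose that (11) holds. Wrong margins within a group differ by at most $2\Omega$, so
$$\tfrac12\big(\phi(s_1)+\phi(s_c)\big)\le\phi(1)-1/C.$$
Let $q(v)=1/(1+e^v)$. Then $\phi(e^{-v})=-\xi\log(1-q(v)/2)$, which is convex and increasing in $q$. Jensen's inequality gives $q(v_1)+q(v_c)\le1-1/C$, that is, $q(v_1)\le q(-v_c)-1/C$. Since $q$ is decreasing and Lipschitz, $v_1+v_c\ge2\nu$ for a constant $\nu>0$.

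Start from $U=W-\Pi W$, whose wrong margins are the $v_y$. Adding a constant to the biases of one group raises one of $v_1,v_c$ and lowers the other equally. If the smaller of the two is below $\nu$, raise it to $\nu$ in this way. The shift is at most $\nu+\log9$, and both margins are now at least $\nu$.

Thus $\Pi U=0$, $\|U\|\le\Lambda+C$, and $v_y(U)\ge\nu/2$ for every $y$. So (10) holds with $\kappa=C\Lambda$. Combined with Step 2, this shows that at almost all times before $\tau$,
$$H\le C\Lambda\dot\Lambda,\qquad\dot\Lambda\le C\Lambda\dot M,\qquad\text{and hence}\quad\Lambda\le e^{CM}.\tag{12}$$

**Step 4: The remaining energy decays quickly with distance.** By (9), $s_y\le C\Phi\le CH$. Choose a constant $M_1\ge\log(80c^2)$ so large that $M\ge M_1$ implies $s_y\le0.05$ and $v_y\ge0.9M$ for all $y$. In this range, Lemma 2(c) with $U=W-\Pi W$ gives $\kappa=1.3\Lambda/M$. By (10),
$$\dot\Lambda\le\Big(\frac{1.6\Lambda}M+C\Big)\dot M,\qquad\text{so}\qquad\frac d{dt}\big(\Lambda M^{-1.6}\big)\le CM^{-1.6}\dot M.$$
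The right side has bounded integral. By (12), $\Lambda\le C$ while $M\le M_1$. Therefore, throughout $[0,\tau)$,
$$\Lambda\le C(1+M)^{1.6}.\tag{13}$$

**Step 5: The last two events in (8) do not occur.** By (9), $\Phi\le\phi(1)+o(1)$. Each group has probability $1/2$, and its margins agree up to $o(1)$. Hence
$$\phi(s_y)\le2\phi(1)+o(1)=\phi(7)+o(1),$$
which gives $s_y\le8$.

Next, (6), Lemma 2(a), (9) and (12) give
$$\frac d{dt}\frac12\|\Pi W\|^2\le-\Psi+\lambda\delta\le Cr^{-2p-3}H\le Cr^{-2p-3}\Lambda\dot\Lambda.$$
Integrating and using $\Lambda\le r$, we obtain
$$\|\Pi W\|^2\le\delta+Cr^{-2p-1}=o(r^{-2p}).$$
Both quantities thus stay strictly below their thresholds, including at $\tau$ when it is finite.

**Step 6: The failure begins in constant time.** While $M\le M_1$, we have $\Lambda\le C<r$ and $H\ge e^{-M_1}>1/r\ge\lambda r^3$. So $\tau$ has not been reached. During this period, (12) gives $\dot\Lambda\ge1/C$. Since $\Lambda\le C$, the period lasts at most a constant time $t_0$. Afterwards, $\mathcal E\le H\le1/(80c^2)$ until the curve first leaves $\mathcal B$.

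**Step 7: The failure persists.** If $\tau=\infty$, the curve never leaves $\mathcal B$. Otherwise, $\|\theta(\tau)-\theta_0\|\le r$, and one of the first two events in (8) occurs. If $\Lambda(\tau)=r$, then (13) gives $M(\tau)\ge r^{5/8}/C-1\ge\sqrt r$. In either case,
$$H(\tau)\le\max\{\lambda r^3,\,1/T_\delta\}.$$

Suppose that $H(\tau)\le\lambda r^3$, as is always the case when $\lambda\ge1/T_\delta$. Then $\lambda>0$, and (7) gives $\|\theta(t)\|^2\le2r^3$ from time $\tau$ until the curve leaves $\mathcal B$. Since $\sqrt{2r^3}+K+1<r^2$, it never reaches the boundary.

In the remaining case, $H(\tau)\le1/T_\delta$. If the curve first reaches the boundary at time $t_*$, then Cauchy–Schwarz, (6) and $H(t_*)>0$ give
$$(r^2-r)^2\le(t_*-\tau)\int_\tau^{t_*}\|\dot\theta\|^2\le\frac{t_*}{0.9\,T_\delta}.$$
Hence $t_*>T_\delta$. ∎

## D. Proof of Theorem 2

We interpolate the algorithm by a curve that satisfies (6).

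**Derivative bounds.** Let $\mathcal B'$ be the ball of radius $r^2+1$ about $\theta_0$. On $\mathcal B'$, the logits and their first two derivatives in $\theta$ are at most $Cr^{2p+2}$. The square of this bound is $o(\delta^{-2})$. For small $\delta$, each of the following is therefore at most $\lambda^{-2}$ on $\mathcal B'$:

- the loss $-\log g(S)$ of an example, and the norm of its gradient;
- the norm of an example's update direction, for any stored weights;
- the Lipschitz constants of this direction in the current parameter and in the parameter at which the weights were computed.

**Sampling.** The pair $(Y,S)$ takes at most $c^3/2$ values. By Hoeffding's inequality, with probability at least $1-c^3\exp(-2n\lambda^{10})$, all their empirical frequencies are within $\lambda^5$ of their probabilities. Condition on this event. The empirical version $\widehat J$ of $J$ then satisfies
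$$|\widehat J-J|+\|\nabla\widehat J-\nabla J\|\le C\lambda^3\qquad\text{on }\mathcal B'.\tag{14}$$

**Removing momentum.** Put
$$\vartheta_i=\theta_i+\frac\beta{1-\beta}(\theta_i-\theta_{i-1}).$$
Then $\vartheta_{i+1}=\vartheta_i-\eta_kd_i/(1-\beta)$. Over epoch $k$, the point $\vartheta$ moves by $-\Delta_k\bar d_k$, where $\bar d_k$ is the mean of the $B$ directions. Let $\vartheta(t)$ traverse this segment at constant velocity in time $\Delta_k$. It starts at $\theta_0$ and is defined for all $t\ge0$.

Let $l_k$ be the path length of the iterates $\theta_i$ during epoch $k$. While these iterates lie in $\mathcal B'$, the norms of their increments are bounded by the convolution of $(\beta^j)_{j\ge0}$ with $\lambda^{-2}$ times the step sizes. Young's inequality, followed by Cauchy–Schwarz within each epoch, gives
$$\sum_{k\ge1}l_k^2\le\lambda^{-4}\sum_k\Delta_k^2\le\lambda^{10},\tag{15}$$
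where the left side counts the steps taken so far. Also $\|\vartheta_i-\theta_i\|\le9\|\theta_i-\theta_{i-1}\|$.

Induction on the steps shows that, as long as each epoch begins with $\vartheta$ in $\mathcal B$, all its iterates stay within $C\lambda^5$ of that starting point. They therefore lie in $\mathcal B'$. Our estimates are thus valid until $\vartheta(t)$ first leaves $\mathcal B$.

**Stored weights.** The weights used in epoch $k\ge2$ were computed in epoch $k-1$. The uniform weights used in the first epoch are those of the parameter $(0,\omega_0)$, so set $l_0=\|W_0\|\le\lambda^5$. All parameters used to form $\bar d_k$ then lie within $C(l_{k-1}+l_k)$ of $\vartheta(t)$ during epoch $k$. Each example is used once per epoch. Hence
$$\dot\vartheta=-\nabla\widehat J(\vartheta)+\varepsilon(t),\qquad\|\varepsilon(t)\|\le C\lambda^{-2}(l_{k-1}+l_k).$$
By (15) and $\Delta_k\le1$, we have $\|\varepsilon\|\le C\lambda^3$ and $\int\|\varepsilon\|^2\le C\lambda^6$.

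**Applying Proposition 1.** Define
$$H(t)=\widehat J(\vartheta(t))-L^\circ+\frac{\lambda\delta}2-\frac52\int_0^t\|\varepsilon\|^2.$$
Then
$$\dot H=-\|\dot\vartheta\|^2+\langle\varepsilon,\dot\vartheta\rangle-\tfrac52\|\varepsilon\|^2\le-0.9\|\dot\vartheta\|^2.$$
Since $\lambda^3=o(\lambda\delta)$, inequality (14) and the bounds on $\varepsilon$ give the other two conditions in (6).

By Proposition 1, the curve never leaves $\mathcal B$, and $\mathcal E(\vartheta(t))\le1/(80c^2)$ for $t\ge t_0$. Each iterate of an epoch that starts at or after $t_0$ lies within $C\lambda^5$ of such a point. It therefore has $\mathcal E\le1/(80c^2)+C\lambda^3\le1/(40c^2)$. Lemma 1 shows that its error is $1$. ∎

## E. Proof of Theorem 3 and the Examples

Up to an additive constant, the loss of either baseline is
$$N(\theta)=\frac1c\sum_y\mathrm{KL}\big(\pi_y\,\|\,g(x_y)\big).$$
For PN-oracle, $\pi_y$ is the point mass at $y$. For PRODEN-naive, it puts $29/60$ on $y$ and $31/(60m)\le31/180$ on each label of the other group. By Pinsker's inequality, there is $\kappa_0>0$, depending only on $c$, such that $N\le2\kappa_0$ implies error $0$.

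The function $\mathrm{KL}(\pi_y\|\cdot)$ is continuous at $\pi_y$. So $N\ge\kappa_0$ forces $\sum_y\|g(x_y)-\pi_y\|^2$ to exceed a positive constant depending only on $c$. We have
$$\nabla_WN=\frac1c\sum_y\big(g(x_y)-\pi_y\big)h_y^\top,$$
so (3) then gives $\|\nabla_WN\|\ge2\delta/C_2$ for some $C_2\ge1$ depending only on $c$.

Put $C_1=2C_2^2(1+\log c)$. While the path length is at most $C_1/\delta$, we have $\lambda\|W\|=O(\delta^2)$ and $\lambda\|\theta\|^2=O(\delta)$. If also $N\ge\kappa_0$, the speed is at least $\delta/C_2$.

The objective $N+\frac\lambda2\|\theta\|^2$ is nonnegative, starts below $1+\log c$, and decreases at rate $\|\dot\theta\|^2$. Hence $N\le\kappa_0$ is reached within length $C_2(1+\log c)/\delta<C_1/\delta$, and within time $C_2^2(1+\log c)/\delta^2<C_1/\delta^2$. At that time the objective is at most $2\kappa_0$, and it never increases afterwards. ∎

**Input skip connection.** We have $\|\sum_yu_yx_y\|\ge\delta\|u\|$, which gives (3).

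For the claim about global minimizers, keep $\omega=\omega_0$ and use the logits $z_j(x)=\delta^{-1}\log(1/\delta)\langle e_j,x\rangle$. With $\lambda=\delta^3$, this gives $J=O(\delta\log^2(1/\delta))$. On the other hand, suppose that a model predicts a wrong label at some $x_y$. That label has probability at least $1/c$ and is absent from $S$ with probability at least $1-\gamma$. Thus $J\ge(1-\gamma)/c^2$, and the model is not a global minimizer for small $\delta$.

**Wide ReLU network.** Write $\operatorname{relu}(u)=(u+|u|)/2$. The cross terms vanish by symmetry, so the expected Gram matrix of the initial features dominates one quarter of the Gram matrix of the inputs.

If $D\ge C\delta^{-4}$ with $C$ large, Chebyshev's inequality shows that, with probability at least $0.99$, two bounds hold. The Gram matrix is within $\delta^2/16$ of its mean in operator norm, and $\|V_0\|\le2\sqrt{D(c+1)}$. The first bound gives, at initialization,
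$$\Big\|\sum_yu_yh_y\Big\|\ge\frac{\sqrt3}4\,\delta\|u\|,\qquad\|h_y-h_{y'}\|\ge1\ \text{ for }y,y'\text{ in different groups}.$$

Moving $V$ by $\rho$ changes each $h_y$ by at most $2\rho/\sqrt D$. After enlarging $C$, this gives (3) and the third part of Assumption 1. The bound on $\|V_0\|$ gives the first two parts, with $p=1$ and $K$ depending only on $c$.
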